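# Beyond the Gradient: Receptive Fields of Chaotic Random Convolutional Networks Grow Linearly with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured by gradients, the effective receptive field of a depth-$n$ convolutional network is a Gaussian of radius $\sqrt n$. We measure it by changing pixels, and find a different law. We consider stride-one networks with independent Gaussian weights in the chaotic phase, either layer-normalized or with a stable variance map. The pixels that matter fill an explicit convex region whose radius is proportional to $n$. Changing one pixel in its interior moves the output as far as replacing the whole image, while changing everything outside a slight enlargement has an exponentially small effect. This holds whenever the number of channels $C$ is much larger than $\log n$. For a class of strictly increasing activations it holds at fixed large $C$ and unbounded depth. The gradient does not reveal this region: for layer-normalized networks on generic normalized inputs, we prove that the gradient profile of a single network is Gaussian on the scale $\sqrt n$ up to depth $C^{3/2-\varepsilon}$. In the infinite-width limit, the linear law also covers batch normalization calibrated on white noise.

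## 1 Introduction

How much of an image does a unit in a deep convolutional neural network (CNN) depend on? The wiring gives an upper bound, the theoretical receptive field, whose radius is linear in the depth $n$. Luo, Li, Urtasun and Zemel [1] introduced the *effective receptive field* (ERF), the set of pixels whose impact on the unit is not negligible. They measured impact by the gradient and derived a Gaussian profile of radius $\sqrt n$. They concluded that the ERF is a vanishing fraction of the theoretical field. This conclusion has since guided architecture design, notably the return to large kernels [2].

The argument leaves two questions open for nonlinear networks. It averages over weights and treats activation derivatives as independent of them, so it does not establish the profile of any one network. More importantly, a pixel whose gradient is small relative to the central one need not be a pixel that can be changed without consequence.

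We answer both questions for a broad class of random networks in the chaotic phase, where the mean squared gradient grows by a factor $\chi>1$ per layer. The class includes tanh networks with He variance and no biases. It also includes bias-free networks in which any non-affine Lipschitz activation is followed by layer normalization.

The impact of a finite change is *flat* on a region $n\Omega$ and negligible outside it, where
$$\Omega=\{v: I(v)\le\log\chi\}$$
and $I$ is the large-deviation rate function of the kernel. So the ERF occupies a fixed fraction of the theoretical field. For $3\times3$ kernels and layer-normalized ReLU, the fraction is about 37%. Yet almost all of the gradient lies in a vanishing part of this region. For inputs with independent pixels, that part predicts asymptotically none of the output's variation.

The results concern finite networks with shared weights and use no independence assumption on the activation derivatives. Section 2 gives the precise conditions and the proofs. Section 3 treats examples and batch normalization, and Section 4 describes the price of a large field.

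## 2 Properties of Receptive Fields under Finite Changes

Let $A=\{-r,\dots,r\}^d$ with $r\ge1$. Let $w$ be a symmetric, strictly positive probability distribution on $A$, with covariance $\Sigma$. Write
$$Tu(x)=\sum_a w_a u(x+a),\qquad p_n=w^{*n},\qquad I(v)=\sup_\theta\Big(\theta\cdot v-\log\sum_a w_ae^{\theta\cdot a}\Big).$$
The function $I$ is convex and $I(0)=0$. For $n\ge2$ and lattice points $x\in[-rn,rn]^d$,
$$n^{-K}e^{-nI(x/n)}\le p_n(x)\le e^{-nI(x/n)}. \tag{1}$$
These are Chernoff's bound and the method of types. For the lower bound, round the optimal step counts down; the remaining displacement can be made in the remaining $O(1)$ steps because $A$ is a cube.

Throughout, $K,c>0$ denote constants independent of width, depth and input. For vectors of channels, $\langle u,u'\rangle$ is the *average* of $u_iu_i'$, and $\|u\|^2=\langle u,u\rangle$.

The input $h^0=X$ has a fixed number $C_0$ of channels, and all other layers have $C_p=C$ channels. Set
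$$z^p(x)=\sum_{a\in A}\sqrt{w_a/C_{p-1}}\;W^p_a h^{p-1}(x+a)+\sigma_b b^p,\qquad y(X)=z^n(0),$$
where all entries of $W^p_a$ and $b^p$ are independent standard Gaussians. The activation $\phi$ is Lipschitz and includes any gain. Let $Z\sim\mathcal N(0,1)$. We consider two architectures.

**Plain networks.** Here $h^p=\phi(z^p)$. We assume that the variance map $V(q)=\sigma_b^2+\mathbb E\phi(\sqrt qZ)^2$ is stable. This means that it maps a compact interval $J\subset(0,\infty)$ into its interior, that the iterated images of $J$ shrink to a point $q_*$, and that $|V'(q_*)|<1$.

**Layer-normalized (LN) networks.** Here $\sigma_b=0$ and $h^p(x)=\tilde u/\|\tilde u\|$, where $u=\phi(z^p(x))$ and $\tilde u=u-\langle u,\mathbf 1\rangle\mathbf 1$. If $\tilde u=0$, use a fixed unit vector. Without changing the network we normalize $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)^2=1$. We put $q_*=1$ and let $J\subset(0,\infty)$ be any compact interval with $1$ in its interior.

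An input is *admissible* if $\sigma_b^2+\|X(x)\|^2\in J$ at every pixel.

Let $a_k(q)$ be the orthonormal Hermite coefficients of $\phi(\sqrt q\,\cdot)$. Define
$$\chi(q)=\mathbb E\phi'(\sqrt qZ)^2=\frac1q\sum_k k\,a_k(q)^2,\qquad f(\rho)=\frac1{q_*}\Big(\sigma_b^2+\sum_k a_k(q_*)^2\rho^k\Big).$$
Then $f$ is a probability generating function with $f'(1)=\chi:=\chi(q_*)$. **We assume $\chi>1$.** For LN networks this holds whenever $\phi$ is not affine. By strict convexity, $f$ has a unique fixed point $\rho_*\in[0,1)$, and $f'(\rho_*)<1$. Put
$$D_*=2q_*(1-\rho_*),\qquad \Omega=\{v:I(v)\le\log\chi\}.$$

To reach unbounded depth at fixed width, we use one further condition.

**Condition (M).** Almost everywhere, $\phi'(t)\ge ce^{-K|t|}$. In the plain case, also $\phi$ is bounded, $\sigma_b>0$, and $J\supset[\sigma_b^2,\sigma_b^2+\sup\phi^2]$.

**Theorem 1 (linear receptive field).** *Consider either architecture with $\chi>1$, and fix $\varepsilon\in(0,1)$. There are $c,n_0>0$ with the following property. For all $n,C\ge n_0$ and all admissible inputs $X,X'$, each statement below fails with probability at most $e^{-cn}+n^{2d+1}e^{-cC}$. Under (M), each fails with probability at most $e^{-cn}+e^{-cC}$.*

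*(a) If $X=X'$ on $(1+\varepsilon)n\Omega$, then $\|y(X)-y(X')\|^2\le e^{-cn}$.*

*(b) If $X$ and $X'$ differ at a single pixel $x\in(1-\varepsilon)n\Omega$, and $\|X(x)-X'(x)\|^2\ge\chi^{-\varepsilon n/4}$, then*
$$\big|\,\|y(X)-y(X')\|^2-D_*\big|\le\varepsilon .$$

*(c) The gradient profile $G(x)=\sum_{j\le C_0}\|\partial y/\partial X_j(x)\|^2$ satisfies $\sum_{|x|>\varepsilon n}G(x)\le e^{-cn}G(0)$.*

Thus pixels whose gradients differ by an exponential factor have the same impact.

The region $n\Omega$ can also be identified through prediction. For a random input and fixed weights, let
$$R(B)=\mathbb E_X\big\|y-\mathbb E_X[y\mid X|_B]\big\|^2$$
be the least mean squared error in predicting the output from the pixels in $B$.

**Corollary 2.** *In the setting of Theorem 1, let $n,C\to\infty$.*

*(i) Suppose $\log n=o(C)$. Fix an admissible input, and for each pixel an admissible replacement at squared distance at least $e^{-o(n)}$, uniformly over pixels. For $t\in(0,D_*)$, consider the pixels whose replacement moves $y$ by squared distance more than $t$. With probability tending to one, this set contains the pixels of $(1-\varepsilon)n\Omega$ and is contained in $(1+\varepsilon)n\Omega$. Its share of the theoretical field tends in probability to $\operatorname{vol}(\Omega)/(2r)^d$.*

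*(ii) Suppose that $\log n=o(C)$ or (M) holds, and that $\phi$ is bounded or the network is LN. Let the pixels be i.i.d. from a fixed admissible law without atoms, and let $B=B_n$ be deterministic. Then, in probability, $R(\emptyset)\to D_*/2$ and*
$$\frac{R(B)}{R(\emptyset)}\to\begin{cases}0&\text{if }B\text{ contains every pixel of }(1+\varepsilon)n\Omega,\\ 1&\text{if }B\text{ omits even one pixel of }(1-\varepsilon)n\Omega.\end{cases}$$

The next result shows that the Gaussian law for gradients is nevertheless correct for individual LN networks, even at depths far beyond the width.

**Theorem 3 (Gaussian gradient in a single network).** *Consider an LN network with non-affine $\phi$. Suppose that $\|X(x)\|=1$ for all $x$ and that, for some fixed $K_0$,*
$$\Big|\sum_a w_a\langle X(x+a),X(x'+a)\rangle\Big|\le1-C^{-K_0}$$
*for all distinct $x,x'$ in the theoretical field. Fix $\varepsilon>0$, and let $n\to\infty$ with $n\le C^{3/2-\varepsilon}$, or with $n\le C^{2-\varepsilon}$ if $\phi$ is odd. Then*
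$$\frac{\sum_xG(x)\,\delta_{x/\sqrt n}}{\sum_xG(x)}\longrightarrow\mathcal N(0,\Sigma)\quad\text{weakly, in probability.}$$

If $C_0\ge2$, independent uniform pixels on the sphere satisfy the input condition with high probability, by a union bound.

### 2.1 The simplest case: infinitely many channels

At infinite width and variance $q_*$, the correlation between the pre-activations of two inputs obeys
$$\rho^{p+1}=Tf(\rho^p). \tag{2}$$
This is the generating-function recursion of a branching random walk with mean offspring number $\chi$. The mean number of particles at $x$, of order $\chi^np_n(x)$, corresponds to the gradient. The probability that some particle reaches $x$ corresponds to the impact. The first has a Gaussian peak, while the second saturates. We need one fact about (2).

**Lemma 4.** *For $s,\varepsilon>0$ there is $\ell_1$ such that every solution of (2) with $|\rho^0|\le1$ and $|\rho^0(0)|\le1-s$ satisfies $|\rho^k(0)-\rho_*|\le\varepsilon$ for all $k\ge\ell_1$.*

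*Proof.* Let $F(u)=1-f(1-u)$, $u^0=s\mathbf 1_{\{0\}}$ and $u^{k+1}=TF(u^k)$. Since $|f(\rho)|\le f(|\rho|)$, we have $1-|\rho^k|\ge u^k$.

For some $\chi'>1$ and $s_1>0$, we have $F(u)\ge\chi'\min(u,s_1)$. By (1), choose $\ell$ with $\chi'^\ell p_\ell(0)\ge2$. Comparison with the linear recursion gives $u^{k+\ell}(x)\ge2\min(u^k(x),s_1\chi'^{-\ell})$. Each $u^k(x)$ is eventually positive, so $\underline u=\inf_x\liminf_ku^k(x)>0$. The recursion gives $\underline u\ge F(\underline u)$, and hence $\underline u\ge1-\rho_*$.

Choose $\rho_1>\rho_*$ with $f'(\rho_1)<1$. On any fixed box, $|\rho^k|\le\rho_1$ for all large $k$, uniformly over solutions. In the interior of the box, $|\rho^{k+1}-\rho_*|\le f'(\rho_1)T|\rho^k-\rho_*|$. Iterating in a large enough box proves the claim. ∎

### 2.2 Finitely many channels

An additive approximation of (2) is not enough, since the edge of the field is determined by exponentially small differences. We need errors proportional to the difference between the inputs. We will use only the law of one site given the lower layers, so the dependence caused by weight sharing does not enter.

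Given the layers below $p$, the pairs $(z_i^p(x),z_i'^p(x))$, $i\le C$, are i.i.d. copies of a centered Gaussian pair $(z,z')$. Let $q,q'$ be its variances, and put
$$D=\mathbb E(z-z')^2,\qquad \Delta=q-q',\qquad S=\min_t\mathbb E(z'-tz)^2 .$$
Define $\hat D,\hat\Delta,\hat S$ in the same way from the Gram matrix of $h^p(x),h'^p(x)$. The first two quantities are linear in the matrix, and the third is superadditive. Therefore
$$D^{p+1}=T\hat D^p,\qquad \Delta^{p+1}=T\hat\Delta^p,\qquad S^{p+1}\ge T\hat S^p. \tag{3}$$
Also $S\le D$, and $\Delta^2\le KD$ when $q,q'\in J$.

Set
$$g(q',S)=\mathbb E\operatorname{Var}(\phi(z')\mid z)=\sum_{k\ge1}a_k(q')^2\big(1-(1-S/q')^k\big).$$
This is increasing in $S$ and at least $cS$ for $q'\in J$. Truncating the series shows that $\liminf g(q',S)/S\ge\chi$ as $(q',S)\to(q_*,0)$.

Call the site $(p,x)$ *$\beta$-good* if the vectors $u=\phi(z^p(x))$ and $u'=\phi(z'^p(x))$ satisfy the following conditions, with means taken given the lower layers.

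1. The Gram entries of $u,u',\mathbf 1$ are within $\beta$ of their means.
2. $\|u-u'\|^2$ is within $\beta D$ of its mean, and $\|u\|^2-\|u'\|^2$ is within $\beta\sqrt D$ of its mean.
3. $\operatorname{dist}^2(u',\operatorname{span}(u,\mathbf 1))\ge(1-\beta)g(q',S)$.

**Lemma 5.** *If $q,q'\in J$, the site is $\beta$-good with conditional probability at least $1-Ke^{-cC}$, where $c$ depends on $\beta$.*

*Proof.* The coordinates of $u,u'$ have sub-Gaussian norm at most $K$, and those of $u-u'$ at most $K\sqrt D$. Bernstein's inequality gives conditions 1 and 2.

For condition 3, write $u'=m+e$, where $m_i=\mathbb E[u_i'\mid z_i]$. Given $z^p(x)$, the $e_i$ are independent and centered, with sub-Gaussian norm at most $K\sqrt S$. Unconditionally they are i.i.d., with $\mathbb Ee_i^2=g\ge cS$. So, outside probability $Ke^{-cC}$, we have $\|e\|^2\ge(1-\beta/2)g$, and the projection of $e$ on $\operatorname{span}(u,\mathbf 1,m)$ has squared norm at most $\beta g/2$. The second claim uses that this space has dimension at most three and is determined by $z^p(x)$. The distance in condition 3 is at least the distance from $e$ to this space. ∎

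The *cone* of a site is the set of lower sites on which it depends.

**Lemma 6 (one block).** *Fix a small $\eta>0$. For every sufficiently large $\ell$ there are $\beta,s_0>0$ with the following property. Suppose that, in the cone of $(p+\ell,x)$, the variances at layer $p$ lie in $J$ and all sites in layers $p,\dots,p+\ell-1$ are $\beta$-good. Then the variances stay in $J$, and*
$$D^{p+\ell}(x)\le(\chi e^{\eta})^\ell\,T^\ell D^p(x), \tag{4}$$
$$S^{p+\ell}(x)\ge2(\chi e^{-\eta})^\ell e^{-\ell I((x'-x)/\ell)}\min(S^p(x'),s_0)\quad\text{for all }x'. \tag{5}$$

*Proof.* Consider first a plain network. Each new variance is an average of numbers within $\beta$ of values $V(q)$. By stability, for small $\beta$ the variances stay in $J$. After a bounded number $\ell_0$ of layers they also stay in a prescribed small interval around $q_*$, on which $|V'|\le\kappa<1$. At every good site,
$$\hat D\le KD,\qquad \hat S\ge cS. \tag{6}$$
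We use (6) in the first $\ell_0$ layers.

In the later layers, let $z''=\sqrt{q/q'}\,z'$, and let $\rho$ be the correlation of $z$ and $z'$. Then
$$\mathbb E(\phi(z)-\phi(z''))^2=2\sum_ka_k(q)^2(1-\rho^k)\le\chi(q)\,\mathbb E(z-z'')^2,$$
while $\mathbb E(z'-z'')^2\le K\Delta^2$. The function $\chi(q)$ is continuous. So the triangle inequality and condition 2 give
$$\hat D\le\chi e^{\eta/4}D+K_\eta\Delta^2,\qquad \hat\Delta^2\le\kappa\Delta^2+\frac{\beta^2D}{1-\kappa}.$$
Let $\Phi=D+K_\eta\Delta^2/(1-\kappa)$, so that $D\le\Phi\le KD$. For small $\beta$ we get $\hat\Phi\le\chi e^{\eta/2}\Phi$. By (3) and convexity, $\Phi^{k+1}\le\chi e^{\eta/2}T\Phi^k$. Taking $\ell$ large absorbs the constants and proves (4).

In the same layers, condition 3 gives $\hat S\ge\chi e^{-\eta/2}\min(S,s_1)$ for some $s_1>0$. Put $s_0=s_1\chi^{-\ell}$. Start the corresponding linear recursion from mass $\min(S^p(x'),s_0)$ at $x'$, using the factor $c\le1$ of (6) in the first $\ell_0$ layers. It stays below $s_1$ for $\ell$ steps, so by (3) it stays below $S$. Now (1) gives (5) for large $\ell$.

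In an LN network, $q=q'=1$ after one layer, and
$$\hat D\le\frac{\|u-u'\|^2}{\|\tilde u\|\,\|\tilde u'\|},\qquad \hat S=\frac{\operatorname{dist}^2(u',\operatorname{span}(u,\mathbf 1))}{\|\tilde u'\|^2}. \tag{7}$$
By condition 1 the denominators are bounded above and below, and they equal $1+O(\beta)$ when $q=q'=1$. The same argument applies with $\Delta=0$. ∎

### 2.3 Unbounded depth, and the proof of Theorem 1

At fixed width, bad sites must eventually occur. Under (M) the variances always lie in $J$, and the harm done by a bad site has bounded moments.

**Lemma 7.** *Under (M), for large $C$ and given the lower layers, $\mathbb E\hat D^2\le KD^2$. If $S>0$, also $\mathbb E\hat S^{-2}\le KS^{-2}$.*

*Proof.* Write $z_i'=tz_i+\sqrt S\zeta_i$, with $\zeta_i$ standard Gaussian and independent of $z_i$. Both $t$ and $S$ are bounded. By (M), the conditional density of $u_i'/\sqrt S$ given $z_i$ is at most $Ke^{K|z_i|}$.

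Restrict to three coordinates, and take a Euclidean unit vector orthogonal to the restrictions of $u$ and $\mathbf 1$. One of its entries has modulus at least $1/\sqrt3$. Hence the restriction of $u'$ lies within distance $\tau\sqrt S$ of their span with probability at most $K\tau$. For a group of nine disjoint triples, the probability is at most $(K\tau)^9$. So the distance for one group has a moment of order $-8$ bounded by $KS^{-4}$.

The full squared Euclidean distance is at least the sum of the squared distances over $\lfloor C/27\rfloor$ disjoint groups. Jensen's inequality then gives, in our normalized norm,
$$\mathbb E\operatorname{dist}^{-8}(u',\operatorname{span}(u,\mathbf 1))\le KS^{-4}.$$
The same argument for the distance to $\operatorname{span}(\mathbf 1)$, without conditioning, bounds $\mathbb E\|\tilde u\|^{-8}$ and $\mathbb E\|\tilde u'\|^{-8}$. Also $\mathbb E\|u-u'\|^8\le KD^4$ and $\mathbb E\|u'\|^8\le K$. The plain case follows directly. The LN case follows from (7) and Hölder's inequality. ∎

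*Proof of Theorem 1.* Let $\eta$ be small in terms of $\varepsilon$, and choose $\ell,\beta,s_0$ by Lemma 6. Constants may now depend on these choices. Write $y'=y(X')$.

**Upper bound.** We claim that
$$\|y-y'\|^2\le(\chi e^{3\eta})^n\sum_xp_n(x)\|X(x)-X'(x)\|^2 \tag{8}$$
outside probability $Kn^{d+1}e^{-cC}$ in general, and outside probability $Ke^{-\eta n}$ under (M).

Note that $D^1=T\|X-X'\|^2$, and that $\|y-y'\|^2$ is $D^n(0)$ times an average of $C$ squared standard Gaussians. In general, Lemma 5 and a union bound over successive layers show that the whole cone of the output is good. Then (4), with (6) for leftover layers, gives (8).

Under (M), Lemma 7 and Minkowski's inequality bound the conditional $L^2$ norm of $D^{p+\ell}(x)$ by $KT^\ell D^p(x)$. Use (4) if the block is good, and Cauchy–Schwarz if it is not. This gives
$$\mathbb E[D^{p+\ell}(x)\mid\text{layers below }p]\le\big((\chi e^\eta)^\ell+Ke^{-cC}\big)T^\ell D^p(x).$$
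For large $C$ the factor is at most $(\chi e^{2\eta})^\ell$. Iteration and Markov's inequality give (8).

Outside $(1+\varepsilon)\Omega$, convexity gives $I\ge(1+\varepsilon)\log\chi$. So (1) and (8) prove (a).

**Transport to the center.** In (b), the neighbors of $x$ are unchanged and admissible. Hence
$$S^1(x)\ge\min_t\big(w_0\|X'(x)-tX(x)\|^2+c(1-t)^2\big)\ge c\|X(x)-X'(x)\|^2 .$$
We prove (b) more generally, for *any* admissible pair such that
$$S^1(x)\ge\chi^{-\varepsilon n/3}\quad\text{for some }x\in(1-\varepsilon)n\Omega. \tag{9}$$

Take $\ell_1$ from Lemma 4, with $s=s_0/(4\max J)$ and a tolerance small compared with $\varepsilon/q_*$. Let $m$ be the largest integer with $1+m\ell\le n-\ell_1$. Choose lattice points $x_0=x,\dots,x_m=0$ by rounding equally spaced points on the segment from $x$ to $0$. For large $\ell$ and $n$, every $(x_j-x_{j+1})/\ell$ lies in $(1-3\varepsilon/4)\Omega$, where $I\le(1-3\varepsilon/4)\log\chi$.

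Put $S_j=S^{1+j\ell}(x_j)$ and $\Gamma=\chi^{\varepsilon\ell/2}$. If block $j$ is good, (5) gives
$$S_{j+1}\ge2\Gamma\min(S_j,s_0).$$
Define $\alpha_j=\min(\Gamma^jS_0,s_0)$ and the deficit $Y_j=(\alpha_j/S_j-1)_+$. Then $Y_0=0$, and $\alpha_m=s_0$ for large $n$. On a good block, $\alpha_{j+1}/S_{j+1}\le(1+Y_j)/2$, so $Y_{j+1}\le Y_j/2$. If all sites are good, then $Y_m=0$.

Under (M) we allow bad blocks. On every block, $Y_{j+1}\le\Gamma(1+Y_j)S_j/S_{j+1}$. Following one lattice path through the block, (3) and Lemma 7 bound the conditional second moment of $S_j/S_{j+1}$ by $K$. Cauchy–Schwarz on the bad event gives
$$\mathbb EY_{j+1}\le\tfrac12\mathbb EY_j+Ke^{-cC}(1+\mathbb EY_j).$$
Thus $\mathbb EY_j\le Ke^{-cC}$ *uniformly in $j$*. In either case,
$$S_m\ge\alpha_m/2 \tag{10}$$
outside an event of the permitted probability.

**Saturation.** By (10), the correlation at the site $(1+m\ell,0)$ has modulus at most $1-s$. Between $\ell_1$ and $\ell_1+\ell$ layers remain.

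Require all sites in the last $\ell_2$ layers of the output's cone to be $\beta'$-good, where $\ell_2$ is a large constant and $\beta'$ a small one. This costs probability $Ke^{-cC}$. By stability, the variances in the last $\ell_1+\ell$ layers are then as close to $q_*$ as we wish. By condition 1 and uniform continuity, the correlations follow (2) over these boundedly many layers to any prescribed accuracy. Lemma 4 gives $|D^n(0)-D_*|\le\varepsilon/2$, and (b) follows.

**The gradient.** None of the probability bounds for (8) and (10) depends on the size of the perturbation. Perturb one coordinate of one pixel, enlarging $J$ slightly if necessary, and let the size tend to zero. Pre-activations have densities, so the derivative exists almost surely when no normalization is degenerate. Degeneracy does not occur at good sites, and it has probability zero under (M).

Fatou's lemma, (8) and a union bound give $G(x)\le K(\chi e^{3\eta})^np_n(x)$ for all $x$. Next apply the transport argument with $x_j\equiv0$ and $\Gamma=(\chi e^{-\eta})^\ell$. For small perturbations, $\alpha_m=\Gamma^mS_0$. So (10), (6) and $D\ge S$ give $G(0)\ge c(\chi e^{-\eta})^n$. Since $\sum_{|x|>\varepsilon n}p_n(x)$ decays exponentially, a small enough $\eta$ gives (c). ∎

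*Proof of Corollary 2.* Part (i) follows from (a), (b) and a union bound over $O(n^d)$ pixels.

For (ii), note that $R(B)=\frac12\mathbb E\|y(X)-y(X')\|^2$, where $X'$ is obtained by resampling the pixels outside $B$. A single resampled pixel differs from the original almost surely. Two independent patches are almost surely not collinear. So (9) holds with probability tending to one, both when one pixel of $(1-\varepsilon)n\Omega$ is resampled and when all pixels are.

The fourth moment of $\|y\|$ is bounded, and the tolerance in Theorem 1 is arbitrary. Hence the squared distance converges to $D_*$ in $L^1$ in both cases. As $R$ is decreasing in $B$, this proves the limit of $R(\emptyset)$ and the second case. The first case follows from (a) in the same way. ∎

### 2.4 The gradient of a single network

*Proof of Theorem 3.* An event holds *overwhelmingly* if its failure probability is smaller than every power of $1/C$. We consider only sites in the cone of the output, so union bounds preserve this property. Write $\epsilon_C=K\log C/\sqrt C$.

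It suffices to test against bounded Lipschitz functions $\psi\ge1$. Differentiate the network in the direction $\dot X(x)=\sqrt{\psi(x/\sqrt n)}\,\gamma(x)$, where the $\gamma(x)$ are independent standard Gaussian vectors. Then
$$\mathbb E_\gamma\|\dot y\|^2=\sum_x\psi(x/\sqrt n)G(x). \tag{11}$$

**An exact recursion.** Let $E^p(x)=\|\dot h^p(x)\|^2$, with $\dot h=0$ at degenerate sites. Normalization makes $\dot h^p(x)$ orthogonal to $h^p(x)$ for $p\ge1$. So, given $\gamma$ and the lower layers, $z=z^{p+1}(x)$ and $\zeta=\dot z^{p+1}(x)/\sqrt{TE^p(x)}$ are independent standard Gaussian vectors. If the denominator vanishes, take an auxiliary independent $\zeta$. Differentiating the normalization gives
$$E^{p+1}(x)=\xi(z,\zeta)\,TE^p(x),\qquad \xi=\frac{\operatorname{dist}^2\big(\phi'(z)\zeta,\operatorname{span}(\phi(z),\mathbf 1)\big)}{\|\widetilde{\phi(z)}\|^2}, \tag{12}$$
with $\xi=0$ at degenerate sites.

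Overwhelmingly, $\xi=\chi+O(\epsilon_C)$. The truncation $\xi^\circ=\min(\xi,2\chi)$ therefore has a deterministic conditional mean $\chi_C\to\chi$ and variance $O(\epsilon_C^2)$. Because the weights are shared, the factors at different sites of a layer are dependent. We now bound this dependence.

**Different sites decorrelate.** Take distinct sites of one layer, with coordinate pairs $(z,\zeta)$ and $(z',\zeta')$, and put $\rho=\mathbb Ezz'$. Let $\theta_1,\theta_2,\theta_3$ be the maxima over such pairs of $|\rho|$, $|\mathbb Ez\zeta'|$ and $|\mathbb E\zeta\zeta'|$.

Comparing two sites is the same as comparing $X$ with one of its translates at a single site. The input condition gives $S^1\ge C^{-K_0}$, so (9) holds at depth $\lceil\log^2C\rceil$. Here $\rho_*=0$. The proof of Theorem 1(b) shows that at this depth $\theta_1$ is overwhelmingly below any prescribed constant. We choose that constant so that $f'(\theta_1)$ is bounded below $1$.

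The Hermite expansion and Gaussian integration by parts give
$$\mathbb E\phi(z)\phi(z')=f(\rho),\qquad \mathbb E\phi(z)\phi'(z')\zeta'=f'(\rho)\,\mathbb Ez\zeta'.$$
The regression coefficients of $\zeta,\zeta'$ on $(z,z')$ are $O(\theta_2)$. Hence
$$\mathbb E\phi'(z)\phi'(z')\zeta\zeta'=f'(\rho)\,\mathbb E\zeta\zeta'+O(\theta_2^2).$$
Overwhelmingly, the empirical averages and the normalization contribute errors $O(\epsilon_C)$. By Cauchy–Schwarz, forming patches does not increase the largest normalized overlap. So in the next layer,
$$\theta_1^+\le f(\theta_1)+\epsilon_C,\qquad \theta_2^+\le f'(\theta_1)\theta_2+\epsilon_C,\qquad \theta_3^+\le f'(\theta_1)\theta_3+K\theta_2^2+\epsilon_C .$$
Since $f(0)=0$, it follows that, overwhelmingly,
$$\max(\theta_1,\theta_2,\theta_3)\le K\epsilon_C\quad\text{in all layers }p\ge4\log^2C. \tag{13}$$

If two standard Gaussian vectors have cross-covariance of operator norm $\theta$, their degree-$k$ Hermite components have correlation at most $\theta^k$. Under (13), the factors $\xi^\circ$ at distinct sites thus have covariance $O(\epsilon_C^3)$. If $\phi$ is odd, then $\xi^\circ$ is even and has no degree-one component, so the covariance is $O(\epsilon_C^4)$.

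**Concentration.** Modify (12) by using $\xi^\circ$ in place of $\xi$, and by using the constant $\chi_C$ in any layer where (13) fails. Such a failure is determined by $\gamma$ and the lower layers. Overwhelmingly, the modification changes nothing.

Put $U=\chi_C^{-(n-2)}TE^{n-1}(0)$, and condition on $\gamma$ and the first layer. Then
$$\mathbb EU=\sum_xp_{n-1}(x)E^1(x).$$
The covariance bounds for distinct sites sum over layers to $O(\epsilon_C^2\log^2C+n\epsilon_C^3)=o(1)$, with $n\epsilon_C^4$ in place of $n\epsilon_C^3$ in the odd case. Iterating the recursion for second moments gives
$$\mathbb EU^2\le(1+o(1))\,\mathbb E\big[(1+K\epsilon_C^2)^{N}E^1(\omega_{n-1})E^1(\omega'_{n-1})\big].$$
Here $\omega,\omega'$ are independent walks with step law $w$, and $N$ counts their meetings.

From any starting points, $\mathbb EN\le K\sqrt n$. The Markov property gives $\mathbb E\binom Nk\le(K\sqrt n)^k$. Since $\epsilon_C^2\sqrt n\to0$, the factor $(1+K\epsilon_C^2)^N$ tends to $1$ in $L^2$. By Cauchy–Schwarz,
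$$\operatorname{Var}U\le o(1)\sum_xp_{n-1}(x)E^1(x)^2. \tag{14}$$

**The first layer.** Put $\nu=T\|\dot X\|^2$ and $\tau=T\langle\dot X,X\rangle$. At each site, $\dot z^1=\tau z^1+\sqrt{\nu-\tau^2}\,\zeta$ with $\zeta$ independent of $z^1$. So, overwhelmingly,
$$E^1=\chi(\nu-\tau^2)+\chi_\parallel\tau^2+O(\epsilon_C\nu),$$
where $\chi_\parallel\ge0$ is the squared $L^2$ distance from $Z\phi'(Z)$ to $\operatorname{span}(1,\phi(Z))$.

The fields $\nu,\tau$ have finite-range dependence and bounded moments. Their means satisfy $\mathbb E\nu=\psi+o(1)$ and $\mathbb E\tau^2=\psi\sum_aw_a^2/C_0+o(1)$, and $\sum_aw_a^2/C_0<1$. By Chebyshev's inequality and the central limit theorem for $p_{n-1}$, the conditional mean $\mathbb EU$ converges in probability to $\lambda\int\psi\,d\mathcal N(0,\Sigma)$. The constant $\lambda>0$ does not depend on $\psi$. The sum in (14) is bounded in probability. Hence $U$ has the same limit, and so does $\chi_C^{-(n-2)}\|\dot y\|^2$.

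Finally, for fixed weights $\|\dot y\|^2$ is a nonnegative quadratic form in $\gamma$. Its second moment is at most three times its squared mean. The Paley–Zygmund inequality shows that its normalized mean is bounded in probability, and uniform integrability then transfers the limit to that mean. Apply (11) to $\psi$ and to $1$, and divide. ∎

## 3 Examples

### 3.1 Standard activations

**Tanh.** Let $\phi=\sigma\tanh$ with $\sigma>1$; He variance corresponds to $\sigma^2=2$. The map $V$ is increasing, and $V(q)/q$ has negative derivative. So $V$ is stable on every compact interval in $(0,\infty)$ whose interior contains its positive fixed point. If $\sigma_b=0$, then $f(0)=0$ and $f$ is not linear, so $\chi>1$. By continuity, $\chi>1$ also for small $\sigma_b>0$. In that case (M) holds as well.

**Layer normalization.** Every non-affine Lipschitz activation is covered, with $D_*=2$: one pixel makes the two output vectors nearly orthogonal. Condition (M) holds for leaky ReLU, ELU, softplus, sigmoid and tanh. For ReLU, $\chi=\pi/(\pi-1)$. With uniform $3\times3$ kernels, numerical evaluation of $I$ shows that $\Omega$ reaches about $0.68$ along each axis. It covers about 37% of $[-1,1]^2$.

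### 3.2 Batch normalization

Consider the order convolution, batch normalization, activation, with unit gain and zero shift. Let $C_0=C$. Freeze each channel's statistics at their exact values under inputs with i.i.d. standard Gaussian entries. Floor the variances at a positive constant smaller than $\min(1,\operatorname{Var}\phi(Z))$.

**Proposition 8.** *Let $\phi$ be Lipschitz and non-affine. Suppose that $\|X(x)\|=\|X'(x)\|=1$ and that $\langle X(x),X'(x)\rangle$ does not depend on $C$. For fixed $n$, $\|y-y'\|^2$ converges in probability to a constant as $C\to\infty$. For large $n$ this constant satisfies (a) and (b) of Theorem 1, with $\chi=\mathbb E\phi'(Z)^2/\operatorname{Var}\phi(Z)$ and $D_*=2$.*

*Proof.* We may center and scale $\phi$ as in the LN case, rescaling the floor accordingly. Consider the plain bias-free network with this activation and the same weights. By the law of large numbers, its variances converge to $1$ and its correlations converge to the solution of (2), with all moments. For two independent noise inputs the limiting correlations vanish, because $f(0)=0$.

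We show by induction that the normalized distance between the two networks' activations tends to zero in every $L^k$, on both test and noise inputs. Write a channel before normalization as $u\cdot H$, where $u$ is standard Gaussian and $H$ is the scaled patch. Let $\mu,\Lambda$ be the mean and covariance of $H$ over the noise, and let $H'$ be an independent copy. The induction hypothesis gives
$$|\mu|^2=\mathbb E\,H\cdot H'\to0,\qquad \operatorname{tr}\Lambda\to1,\qquad \operatorname{tr}\Lambda^2\le\mathbb E(H\cdot H')^2\to0 .$$
So the channel's mean $u\cdot\mu$ tends to $0$, and its variance $u^\top\Lambda u$ tends to $1$. The floor keeps all moments bounded, which completes the induction.

For the exact recursion (2), $D^{p+1}\le\chi TD^p$ and $S^{p+1}\ge Tg(1,S^p)$. The proof of Theorem 1 therefore applies, with no bad sites. ∎

## 4 The Price of a Large Field

Luo et al. observed that reweighting the kernel cannot remove the Gaussian shape. Theorem 1 shows that chaos removes it from the impact, at the price of exploding gradients. The proof of (c) gives $G(0)\ge c(\chi e^{-\eta})^n$. When $\chi$ is close to $1$, $\Omega$ is close to the ellipsoid $v^\top\Sigma^{-1}v\le2\log\chi$. The squared radius of the field is then about $2n\log(\chi^n)$, in units of the kernel variance.

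The assumption of chaos cannot simply be dropped. Take the plain He-initialized ReLU network, with $\phi(t)=\sqrt2\max(t,0)$. The inequality $(s_+-t_+)^2+(s_--t_-)^2\le(s-t)^2$ and the symmetry of $(z,z')$ give $\mathbb E\hat D\le D$. Hence, at every width and depth,
$$\mathbb E\|y(X)-y(X')\|^2\le\sum_xp_n(x)\|X(x)-X'(x)\|^2 .$$
For this network the envelope of [1] does bound the impact of finite changes. Adding layer normalization after the activation makes the field linear in size, although by Theorem 3 the normalized gradient profile is still the Gaussian of [1].

## 5 Discussion

**Connection to front propagation.** Recursion (2) is of Fisher–KPP type. The formula for $\Omega$ is the classical spreading set of such recursions [3] and the asymptotic shape of a branching random walk [4]. Lemma 4 is a form of the standard hair-trigger effect. Linearly spreading perturbations are also familiar from coupled map lattices [5]. We claim no novelty for these mechanisms. A finite CNN is neither monotone nor driven by spatially independent noise. The work here is to show that it has the same spreading set, uniformly in depth, and that this set is its receptive field.

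**Connection to earlier work on random networks.** The chaotic phase and the parameter $\chi$ come from [6, 7]. Xiao et al. [8] developed the infinite-width covariance theory for CNNs and studied its linearization at a fixed point. The Hermite description of $f$ is from [9], and its branching interpretation is from [10]. Exploding sensitivity under batch normalization was established in [11, 12], and the constant $\pi/(\pi-1)$ appears in [11]. Tamai et al. [13] related the order–chaos transition in CNNs to directed percolation, using scaling arguments and simulations. Hanin and Nica [14] analyzed gradients of fully connected ReLU networks at depth proportional to width, and noted a connection with polymers. The last part of the proof of Theorem 3 uses the standard second-moment method for polymers. Joint depth–width scaling for CNNs has recently been explored numerically [15].

**Connection to earlier work on receptive fields.** Donier [16] recovered the $\sqrt n$ law of [1] through a diffusion of capacity. Normalization statistics that are pooled over positions can carry information beyond the theoretical field [17, 18]. Our effect is different, since every operation in our networks is local. We know of no earlier proof of a linear limit shape for finite nonlinear CNNs, or of a Gaussian gradient profile for one such network at depths polynomially larger than its width.

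**Limitations.** The results concern initialization, stride one and networks without skip connections. Constants are not optimized. For batch normalization, the width tends to infinity first. Dependence on a distant pixel also does not mean that training can make use of it.

## 6 Conclusion

For the chaotic random networks studied here, the pixels with non-negligible impact fill a convex region of radius proportional to the depth, and the impact is flat across its interior. The normalized gradient is concentrated on a much smaller region, and in the layer-normalized setting of Theorem 3 it is Gaussian on the scale $\sqrt n$. A narrow gradient profile therefore does not by itself show that a network depends only on nearby pixels. How much of this gap survives training remains open.
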